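# Worst-case discretization rates for the spline-based decomposition of spherical fields into a season and a trend

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillemet proved that grid discretizations of TV-penalised seasonal-trend regression on the sphere converge along subsequences, in each component and in the norm of each component. We study how fast, for regular sampling with $P$ samples per period and second-order Matérn operators in time.

For Lipschitz subanalytic spatial kernels, the distance to the solution set on a grid of mesh $h$ is $O(h^\theta)$ with $\theta\ge C^{-P}$, where $C$ depends only on the kernel and the stations. This exponential dependence cannot be removed. For the kernel $1-|p-p'|/4$, three equatorial stations and one particular ratio of the penalties, we construct data with a unique solution whose seasonal and trend norms converge, on midpoint time grids, at the exact rate $h^{1/(2^{P-1}-1)}$. For monthly data this is $h^{1/2047}$.

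For this kernel the worst-case exponent is $2^{-\Theta(P)}$ for any three stations. With two stations, or without a season, it is bounded below independently of $P$.

## 1 Introduction

Three colleagues each run a weather station. After 38 monthly readings they want to know how much of what they measured is season and how much is trend. They follow [Gui22] and look for a pair $H=(F,G)$, made of a trend and a periodic field, that minimizes

$$\mathcal J(H)=|Y-\Phi H|^2+\alpha\|\mathcal D_tF\|_{TV}+\beta\|\mathcal D_sG\|_{TV}.\tag{1.1}$$

Here $Y$ holds the readings, $\Phi H$ holds the samples of $F+G$, and $\mathcal D_t,\mathcal D_s$ are separable operators. They put the spline knots on a grid and refine it. The cost settles, and so do the fitted values. The season, however, keeps gaining on the trend. How much finer should the grid be?

Theorems 8.10 and 8.15 of [Gui22] promise that, along a subsequence, both components converge locally uniformly and both norms converge. They give no rate. We therefore study

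$$\operatorname{err}(H,H^\star)=\|F-F^\star\|_\infty+\|G-G^\star\|_\infty+\big|\|\mu\|-\|\mu^\star\|\big|+\big|\|\nu\|-\|\nu^\star\|\big|,$$

where $\mu=\mathcal D_tF$, $\nu=\mathcal D_sG$, and $\|\cdot\|$ is the TV norm.

Grid convergence for spline problems is studied in [Deb+19; DDF22; GU25]. For the purely temporal seasonal-trend model, [Fag25] proves Γ-convergence and uniform convergence of both components. The quantitative analyses of minimizers in [DP17; FGW19] assume a non-degenerate dual certificate, which touches $\pm1$ at finitely many points only. We know of no earlier rate for the separate components of (1.1) that covers all data, and of no lower bound.

## 2 Contributions

Fix the spatial kernel and $N$ stations, in the setting of Section 3. Let $\theta(P)$ be the supremum of the exponents $\theta$ with the following property: for every record length, time scales, weights and data, the solutions on grids of mesh $h$ have error $O(h^\theta)$ to the solution set.

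First, we prove that $\theta(P)\ge q^{-4N^2P}$ for Lipschitz subanalytic kernels, where $q$ depends only on the kernel and the stations (Theorem 5.1). Neither uniqueness nor non-degeneracy is assumed.

Secondly, we construct an example with a unique solution and compute its exact rate (Theorem 8.1). The rate is $h^{1/(2^{P-1}-1)}$ on midpoint time grids. If the time nodes contain the sample times, it is still only $h^{2/(2^{P-1}-1)}$ on cell-centred latitude-longitude grids.

Thirdly, we deduce that $\theta(P)=2^{-\Theta(P)}$ for the kernel $1-|p-p'|/4$ and any three stations (Corollary 8.2). In the worst case, the refinement factor needed per digit of the decomposition is thus doubly exponential in the period.

Several ideas come from conic optimization. Repeated squaring as a source of exponentially small error-bound exponents appears in Sturm's semidefinite example [Stu00], and in the semialgebraic examples recalled in [BM22]. Our upper bound uses facial reduction [BW81] in the manner of [Stu00; Lou21]. In the lower bound we cannot design the constraints. The squarings have to come from the sphere and the seasonal coupling, and ordinary grids have to push the minimizer through all of them.

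## 3 The specification and its certificates

Fix stations $p_1,\dots,p_N\in\mathbb S^2$, sample times $0,\dots,M-1$ and an integer period $P$. Let $\mathrm D$ be an invertible self-adjoint operator on the sphere whose Green's function $\psi(p,p')$ is Lipschitz, and write $\Psi(p)=(\psi(p_i,p))_{i\le N}$. In time we use the operator and Green's function

$$\mathrm L_\kappa=\frac{\sinh\kappa}{\kappa}(\kappa^2-\partial_x^2),\qquad \zeta_\kappa(x)=\frac{e^{-\kappa|x|}}{2\sinh\kappa}.$$

We take $\mathcal D_t=\mathrm D\otimes\mathrm L_{\kappa_t}$ on $\mathbb S^2\times\mathbb R$ and $\mathcal D_s=\mathrm D\otimes\mathrm L_{\kappa_s}$ on $\mathbb S^2\times\mathbb R/P\mathbb Z$. Concretely, $\mu$ and $\nu$ are arbitrary finite signed measures, and

$$F(p,x)=\int\psi(p,p')\zeta_{\kappa_t}(x-x')\,d\mu,\qquad G(p,x)=\int\psi(p,p')\sum_{l\in\mathbb Z}\zeta_{\kappa_s}(x-x'+lP)\,d\nu.$$

The solution set $\mathcal V$ of (1.1) is non-empty by weak\* compactness. A *discrete solution* minimizes $\mathcal J$ over the measures carried by two finite sets of nodes. The grid has *mesh* $h$ if every point of $\mathbb S^2\times[0,M-1]$ is within $h$ of a trend node, and every point of $\mathbb S^2\times\mathbb R/P\mathbb Z$ is within $h$ of a seasonal node.

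Constants in $c$, $C$, $O(\cdot)$ and $\asymp$ may depend on the problem, including $P$ and $Y$. They do not depend on the small parameters or on the pair being estimated.

Put $a=2\cosh\kappa_t$ and $b=2\cosh\kappa_s$, and define on sequences

$$(Ag)_j=ag_j-g_{j-1}-g_{j+1},\qquad (Bg)_j=bg_j-g_{j-1}-g_{j+1}.$$

On the integers, a direct computation gives

$$A\zeta_{\kappa_t}=B\zeta_{\kappa_s}=\delta_0.\tag{3.1}$$

Let $U_\kappa$ be the 1-periodic function equal to $\cosh(\kappa(x-\frac12))/\cosh(\frac\kappa2)$ on $[0,1]$. If $v''=\kappa^2v$ between two consecutive integers and $|v|\le1$ at both, then by the maximum principle

$$|v(x)|\le U_\kappa(x)\le1-c\operatorname{dist}(x,\mathbb Z).\tag{3.2}$$

▶ **Lemma 3.1.** Given $H^\star$, put $R=Y-\Phi H^\star$. Define the certificates $\eta_t,\eta_s$ by requiring $2\langle R,\Phi H\rangle=\alpha\int\eta_t\,d\mu+\beta\int\eta_s\,d\nu$ for all $H$. Then $H^\star\in\mathcal V$ if and only if

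$$|\eta_t|,|\eta_s|\le1,\qquad \int\eta_t\,d\mu^\star=\|\mu^\star\|,\qquad\int\eta_s\,d\nu^\star=\|\nu^\star\|.$$

In that case, with $\sigma$ denoting the sign of each measure, every $H$ satisfies

$$\mathcal J(H)-\mathcal J(H^\star)=|\Phi(H-H^\star)|^2+\alpha\int(1-\sigma\eta_t)\,d|\mu|+\beta\int(1-\sigma\eta_s)\,d|\nu|.\tag{3.3}$$

◀

*Proof of Lemma 3.1:* The conditions say that $0\in\partial\mathcal J(H^\star)$. Expanding the square gives (3.3). ■

# Part I. A rate for all data

In this part $\Psi$ is assumed subanalytic. This covers the Wendland and half-integer Matérn functions of the chordal distance, as well as the kernel of Part II.

## 4 A warm-up on moment problems

Let $\Omega=\mathbb S^2\times\{\pm1\}$ and $\Psi(p,\sigma)=\sigma\Psi(p)$. We store a signed measure on the sphere as the nonnegative measure $\varrho$ on $\Omega$ formed by its positive and negative parts. Its *moment* is $\int\Psi\,d\varrho$. Distances between measures are taken in the *flat norm*, dual to the bounded Lipschitz norm.

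Let $\mathcal F$ be the span of $1$ and the coordinates of $\Psi$. A *zero set* is the set of common zeros in $\Omega$ of some elements of $\mathcal F$.

We use the following uniform Łojasiewicz inequality [BM22, Theorem 3]. Let compact sets $Z$ and functions $v,d$ range over fixed globally subanalytic families. There is a single exponent $q$ such that $|d|^q\le C|v|$ on $Z$ whenever $v,d$ are continuous on $Z$ and $d$ vanishes on $Z\cap v^{-1}(0)$. The constant $C$ may depend on the triple.

Every zero set is defined by $N+1$ equations, so the zero sets form one such family. Hence there is $q\ge2$, depending only on $\Psi$, such that for every zero set $Z$ and every $v\in\mathcal F$,

$$\min\{1,\operatorname{dist}(z,Z\cap v^{-1}(0))\}^q\le C|v(z)|\qquad(z\in Z).$$

Move each point to a nearest zero, or delete it if there is none. Hölder's inequality then gives:

**(Ł)** Suppose $v\ge0$ on $Z$, and a measure $\varrho\ge0$ on $Z$ has bounded mass and $\int v\,d\varrho=O(\xi)$. Then $\varrho$ is within $O(\xi^{1/q})$ of a nonnegative measure on $Z\cap v^{-1}(0)$ of no larger mass.

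▶ **Lemma 4.1.** Let $Z_1,\dots,Z_n$ be zero sets and $E\subset(\mathbb R^N)^n$ an affine space. Consider tuples of nonnegative measures on $Z_1,\dots,Z_n$, and suppose that the set $\mathcal S$ of tuples with moments in $E$ is non-empty. If a tuple of bounded mass has moments within $O(\xi)$ of $E$, with $\xi\le1$, then it is within $O(\xi^{q^{-nN}})$ of $\mathcal S$. ◀

*Proof of Lemma 4.1:* View the tuple as one measure $\varrho$ on the disjoint union $Z$ of the $Z_i$. Write the equations of $E$ as $\int\Theta\,d\varrho=y$. The convex cone $\mathcal C$ of all values of this integral contains $y$ and has dimension at most $nN$. We prove the bound with exponent $q^{-\dim\mathcal C}$, by induction on $\dim\mathcal C$. Put $\Delta=\int\Theta\,d\varrho-y=O(\xi)$, which we may assume nonzero.

Suppose first that $y$ is in the relative interior of $\mathcal C$. Then it is interior to a simplex with vertices in $\mathcal C$. So a relative ball of some radius $r$ about $y$ is attained by measures of bounded mass. Choose $\varrho'$ attaining $y-r\Delta/|\Delta|$. The measure $(r\varrho+|\Delta|\varrho')/(r+|\Delta|)$ lies in $\mathcal S$ and is within $O(\xi)$ of $\varrho$.

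Otherwise there is a linear form $\ell\ge0$ on $\mathcal C$, not identically zero there, with $\ell(y)=0$. On each $Z_i$, the function $v=\ell\circ\Theta$ is nonnegative and belongs to $\mathcal F$. Moreover $\int v\,d\varrho=O(\xi)$. By (Ł) we may replace $Z$ by $Z\cap v^{-1}(0)$ and $\xi$ by $\xi^{1/q}$. This leaves $\mathcal S$ unchanged and lowers $\dim\mathcal C$. ■

## 5 Asymptotic analysis for arbitrary data

To make the exponent independent of $M$, we use Katchalski's theorem [Kat71] in the following form. A finite family of convex sets in $\mathbb R^d$ with non-empty intersection has a subfamily of at most $2d$ members whose intersection has the same dimension.

▶ **Theorem 5.1.** Let $\psi$ be Lipschitz and $\Psi$ subanalytic. For all $P,M$, all $\kappa_t,\kappa_s,\alpha,\beta>0$ and all $Y$, there is a constant $C$ such that every discrete solution $H_h$ on a grid of mesh $h\le1$ satisfies

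$$\inf_{H^\star\in\mathcal V}\operatorname{err}(H_h,H^\star)\le C\,h^{q^{-4N^2P}}.$$

◀

*Proof of Theorem 5.1:*

**Step I: localization.** Fix $H^\star\in\mathcal V$. The function $\eta_t(p,\cdot)$ solves $v''=\kappa_t^2v$ away from the sample times and decays at infinity. Together with (3.2), this gives

$$1-|\eta_t|\ge c\min\{1,\operatorname{dist}(x,\{0,\dots,M-1\})\},\qquad\text{and likewise}\quad1-|\eta_s|\ge c\operatorname{dist}(x,\mathbb Z).$$

By (3.3), all solutions are therefore carried by $M+P$ time slices, which we call *blocks*. Rounding $H^\star$ to the grid gives $\mathcal J(H_h)-\mathcal J(H^\star)=O(h)$. Hence each term of (3.3) is $O(h)$.

Move the mass of $H_h$ to the nearest blocks, keeping its sign. This changes it by $O(h)$ in the flat norm, so the integrals in (3.3) remain $O(h)$. In block $i$ the integrand is a nonnegative element of $\mathcal F$. Let $Z_i$ be its zero set.

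Put $\xi_0=h^{1/q}$. By (Ł), there is a tuple $\varrho=(\varrho_i)$ on the $Z_i$ within $O(\xi_0)$ of $H_h$. Since $q\ge2$, its fitted values are within $O(\xi_0)$ of $\Phi H^\star$.

**Step II: few blocks suffice.** Let $E$ be the affine space of moment vectors $m=(m_i)$ that produce the fitted values $\Phi H^\star$. It has dimension $NP$, because the matrix $(\zeta_{\kappa_t}(j-j'))_{0\le j,j'<M}$ is positive definite. The moments of $\varrho$ are within $O(\xi_0)$ of $E$. By (3.3), $\mathcal V$ consists exactly of the tuples on the $Z_i$ with moments in $E$.

Let $K_i$ be the cone of moments of nonnegative measures on $Z_i$. Put $E_i=\{m\in E:m_i\in K_i\}$, and let $W$ be the affine hull of $\bigcap_iE_i$. By Katchalski's theorem, some set $\mathcal I$ of at most $2NP$ blocks already satisfies $\bigcap_{i\in\mathcal I}E_i\subset W$.

Apply Lemma 4.1 to these blocks and to the projection of $E$ on their coordinates. Lift the correction to $E$ by a linear right inverse of the projection. This yields $m'\in W$ within $O(\xi_1)$ of the moments of $\varrho$, where $\xi_1=\xi_0^{q^{-2N^2P}}$.

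**Step III: all blocks at once.** For each $i$ separately, apply Lemma 4.1 to block $i$ and to the projection of $W$, and lift to $W$. With $\delta=C\xi_1^{q^{-N}}$, we obtain:

- a point $m^{(i)}\in W$ within $\delta$ of $m'$;
- a measure $\varrho_i'$ on $Z_i$, within $\delta$ of $\varrho_i$, whose moment is $m^{(i)}_i$.

The set $\bigcap_iE_i$ contains a ball of $W$, say with centre $m^\circ$ and radius $r$. Choose $\varrho_i''$ on $Z_i$ whose moment is the $i$-th component of $m^\circ+r(m'-m^{(i)})/\delta$. Its mass is bounded, since on $Z_i$ the signed certificate equals $1$, so that the mass is a linear function of the moment.

The measures $(r\varrho_i'+\delta\varrho_i'')/(r+\delta)$ have the moment vector $(rm'+\delta m^\circ)/(r+\delta)\in E$. They therefore form a solution, within $O(\delta)$ of $H_h$.

The flat norm controls the masses, which are the TV norms. It also controls the uniform errors, because the kernels are bounded and Lipschitz. We conclude by noting that $1+2N^2P+N\le4N^2P$. ■

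▶ **Corollary 5.2.** If $N\le2$, or if the season is removed from the model, then Theorem 5.1 holds with the exponent $q^{-N-1}$. ◀

*Proof of Corollary 5.2:* It suffices to obtain $\xi_1=\xi_0$ in Step II. Without a season, $E$ is a point. For $N\le2$, each nonzero $K_i$ is generated by a compact subset of a hyperplane avoiding the origin, so it is polyhedral. By Hoffman's bound [Hof52], the distance to a non-empty polyhedron is at most a constant times the violation of its constraints. This gives $\xi_1=\xi_0$. ■

# Part II. A decomposition that converges this slowly

## 6 Construction of the example

Take $\psi(p,p')=1-\frac14|p-p'|$. Its Legendre coefficients are $\frac23$ in degree $0$ and $\frac1{(2n-1)(2n+3)}$ in degree $n\ge1$. It is thus the Green's function of a positive invertible operator of order three. All our kernels are Lipschitz, as [Gui22, Theorem 8.15] requires.

Fix $P\ge3$ and put $M=3P+2$ and $Q=2^{P-1}$. Choose any time scales and positive weights such that

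$$0<\kappa_t<\kappa_s,\qquad\beta(b-2)=\alpha(a-2).\tag{6.1}$$

### 6.1 A ridge on the sphere

Put $p_1,p_2,p_3$ on the equator, at longitudes $\pi/3$, $-\pi/3$ and $\pi$. Let $r_i(p)=|p-p_i|$ and $w=(1,1,-1)$, and define

$$\eta=\langle w,\Psi\rangle=1-\tfrac14(r_1+r_2-r_3).$$

Let $\gamma(\tau)$ be the equatorial point of longitude $2\varphi$, where $\varphi=\varphi_0+\tau$. The parameter $\tau$ ranges over the interval $I$ on which $|\varphi|\le\pi/6$. The origin $\varphi_0\in(-\pi/6,\pi/6)$ is chosen below. Write $e(\tau)=(1,\cos\tau,\sin\tau)$.

▶ **Lemma 6.1.**

1. There is an invertible matrix $T$ with $\Psi(\gamma(\tau))=Te(\tau)$.
2. We have $0\le\eta\le1$, and $\eta=1$ exactly on $\gamma(I)$. Let $\bar p$ be the projection of $p$ on the equatorial plane. There is a continuous map $\hat\tau:\mathbb S^2\to I$ such that
$$|\Psi(p)-\Psi(\gamma(\hat\tau(p)))|+|\bar p-\gamma(\hat\tau(p))|\le C(1-\eta(p)).$$
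3. At the longitude of $\gamma(\tau)$ and at latitude $\vartheta$, we have $1-\eta=\frac18\chi(\tau)\vartheta^2+O(\vartheta^4)$, locally uniformly for $\tau$ in the interior of $I$. Here $\chi=(1/r_1+1/r_2-1/r_3)\circ\gamma>0$. ◀

*Proof of Lemma 6.1:* On the arc,

$$r=(\cos\varphi-\sqrt3\sin\varphi,\ \cos\varphi+\sqrt3\sin\varphi,\ 2\cos\varphi).$$

This proves 1 and shows that $\eta=1$ there. These vectors are exactly the nonnegative vectors of length $\sqrt6$ with $r_3=r_1+r_2$.

Ptolemy's inequality gives $r_3\le r_1+r_2$, and the triangle inequality gives $r_1+r_2-r_3\le2+\sqrt3$. Hence $0\le\eta\le1$.

Since $\sum p_i=0$, we have $|r(p)|=\sqrt6$ on the whole sphere. Replace $r_3$ by $r_1+r_2$ and rescale to length $\sqrt6$. This moves $r(p)$ by at most $8(1-\eta(p))$, to a vector that defines $\hat\tau(p)$. The bound on $\bar p$ follows from $p\cdot p_i=1-r_i^2/2$. That bound also shows that $\eta<1$ off the arc.

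Finally, at latitude $\vartheta$ the distance $r_i$ increases by $\frac12\vartheta^2(1/r_i-r_i/2)+O(\vartheta^4)$. This proves 3. ■

The function $\chi$ is unbounded, so $\chi'''+\chi'$ is not identically zero. Choose $\varphi_0$ so that it is nonzero at $\tau=0$. Matching two derivatives at $0$, we can then write

$$\chi/32=\ell\circ e+\tilde k,\qquad \ell\text{ linear},\qquad\tilde k(\tau)=c_3\tau^3+O(\tau^4),\quad c_3\ne0.\tag{6.2}$$

We now fix four objects:

- an interior point $\tau^\dagger$ of $I$ with $\tilde k(\tau^\dagger)<0$;
- a compact interval $I_0$ in the interior of $I$, with $0$ and $\tau^\dagger$ in its own interior;
- a smooth function $k$ with $0\le k\le\chi/32$, equal to $\chi/32$ on $I_0$ and zero near the ends of $I$;
- an angle $0<\omega<|\tau^\dagger|/3$ with $[-3\omega,3\omega]\subset I_0$, to be taken small enough in Lemma 7.2.

### 6.2 The data

Let $u_j$ equal $+1$, $-1$, $+1$ on $[1,P]$, $[P+1,2P]$, $[2P+1,3P]$ respectively, and $0$ at all other integers. Each phase $j\in\{1,\dots,P\}$ has four blocks:

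- the seasonal block at time $j$, with sign $+$;
- the two positive trend blocks at times $j$ and $j+2P$;
- the negative trend block at time $j+P$.

A *ridge pair* consists of one nonnegative measure on $I$ per block, placed on the arc $\gamma$ with the sign of the block.

▶ **Definition 6.2.** For $1\le j\le P-1$, put $\tau_j=0$ if $P-1-j$ is even, and $\tau_j=-\omega$ otherwise. Let $H^\star$ be the ridge pair with one unit atom per block, at the following *base angles*.

| phase | season | positive trend | negative trend |
|---|---|---|---|
| $j\le P-2$ | $\tau_j$ | $\tau_j$ | $\omega$ |
| $P-1$ | $0$ | $2\omega$ | $0$ |
| $P$ | $2\omega$ | $0$ | $2\omega$ |

The data are $Y_{ij}=(\Phi H^\star)_{ij}+\frac\alpha2w_i(Au)_j$, for $0\le j\le3P+1$. ◀

The *misfit* of a ridge pair is $\xi=|\Phi(H-H^\star)|$. Its *increment* in a block with measure $\varrho$ and base angle $\tau$ is $z=\int e\,d\varrho-e(\tau)\in\mathbb R^3$.

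▶ **Lemma 6.3.**

1. $H^\star\in\mathcal V$. Its certificates are $\eta_t=\eta\otimes u$ and $\eta_s=\eta\otimes U_{\kappa_s}$, where $u(x)$ interpolates $(u_j)$ and $|u|\le U_{\kappa_t}$. Every solution is a ridge pair with zero misfit.
2. For a ridge pair, put $g_j=T^{-1}\big((G-G^\star)(p_i,j)\big)_{i\le3}$. Then $g_0,g_1=O(\xi)$. Up to $O(\xi)$, the increments at phase $j$ are
$$(Bg)_j\ \text{(season)},\qquad-(Ag)_j\ \text{(positive trend)},\qquad(Ag)_j\ \text{(negative trend)}.\tag{6.3}$$
3. Conversely, if the increments of a ridge pair equal (6.3) for some $P$-periodic sequence $g$, then $\xi=O(|g_0|+|g_1|)$. ◀

*Proof of Lemma 6.3:* The time factor of $\eta_t$ is $u(x)=\sum_j(Au)_j\zeta_{\kappa_t}(x-j)$. It interpolates $(u_j)$ by (3.1), and (3.2) bounds it.

The sum of $Au$ over each residue class modulo $P$ is $a-2$. The time factor of $\eta_s$ is therefore $\frac\alpha\beta(a-2)\sum_{j\in\mathbb Z}\zeta_{\kappa_s}(x-j)$, which equals $U_{\kappa_s}$ by (3.1) and (6.1). Lemma 3.1 now gives 1.

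For 2, define $f_j$ from $F-F^\star$ as $g_j$ was defined from $G-G^\star$. By (3.1), the increments are exactly $(Bg)_j$ for the season and $u_j(Af)_j$ for the trend. At the sample times, $f=-g+O(\xi)$, which gives (6.3).

The trend knots lie in $[1,3P]$, so $f_0=e^{-\kappa_t}f_1$ and $f_{3P+1}=e^{-\kappa_t}f_{3P}$. By periodicity, both $g_0-e^{-\kappa_t}g_1$ and $g_1-e^{-\kappa_t}g_0$ are $O(\xi)$. Hence $g_0,g_1=O(\xi)$.

For 3, note that $\Phi(H-H^\star)$ is linear in $g$. If $g_0=g_1=0$, then $A(g\mathbf 1_{[0,3P+1]})=(Ag)\mathbf 1_{[1,3P]}$. In that case the trend samples change by $-Tg$ and the seasonal samples by $Tg$, so the misfit vanishes. ■

## 7 A chain of square roots

For $z=(z^0,z^1,z^2)$, put $n_\tau(z)=z^0-z^1\cos\tau-z^2\sin\tau$. Then $n_\tau(e(\tau'))=1-\cos(\tau'-\tau)$. The forms $n_{-\omega},n_0,n_\omega$ are linearly independent.

The increment $z$ of a block with base angle $\tau$ satisfies $n_\tau(z)\ge c\int|\tau'-\tau|^2d\varrho(\tau')$. If the mass is bounded, the Cauchy-Schwarz inequality gives

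$$n_\tau(z)\ge0,\qquad\operatorname{dist}(z,\mathbb Re(\tau))\le C\sqrt{n_\tau(z)}.\tag{7.1}$$

To first order, a grid will add to the cost a small multiple of

$$\Lambda(H)=\alpha\int k_t(\hat\tau(p))\,d|\mu|+\beta\int k_s(\hat\tau(p))\,d|\nu|.$$

We allow two choices: constants $0\le k_t<k_s$, or the function $k_t=k_s=k$.

▶ **Lemma 7.1.** Let $H$ be a ridge pair with $\xi\le1$, and put $\xi_j=\xi^{2^{1-j}}$. Then $|g_j|\le C\xi_j$ for $1\le j\le P-1$. Moreover,

$$-g^0_{P-1}\ge c|g_{P-1}|-C\xi_{P-2},\qquad|\Lambda(H)-\Lambda(H^\star)|\le C(|g_{P-1}|+\xi_{P-2}).\tag{7.2}$$

In particular, $\mathcal V=\{H^\star\}$. ◀

*Proof of Lemma 7.1:* The masses are bounded, because $\alpha\|\mu\|+\beta\|\nu\|=2\langle R,\Phi H\rangle$.

At a phase $j\le P-2$, the seasonal increment $z$ and a positive trend increment $z'$ have the same base angle. By (6.3) and (7.1),

$$0\le n_{\tau_j}(z)\le n_{\tau_j}(z+z')=(b-a)\,n_{\tau_j}(g_j)+O(\xi).\tag{7.3}$$

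We argue by induction, starting from $g_0,g_1=O(\xi)$. Suppose that $g_{j-1},g_j=O(\xi_j)$ for some $j\le P-2$, so that $z=-g_{j+1}+O(\xi_j)$. We claim that

$$|n_{\tau_j}(g_{j+1})|\le C\xi_j,\qquad n_\omega(g_{j+1})\le C\xi_j,\qquad n_{\tau_{j+1}}(g_{j+1})\ge-C\xi_j.\tag{7.4}$$

The first bound follows from (7.3). The second is (7.1) for the negative trend block. If $j+1\le P-2$, the third is (7.3) at phase $j+1$, since $b>a$. If $j+1=P-1$, it is (7.1) for the seasonal block of phase $P-1$, since $g_P=g_0$.

By (7.1) and (7.3), $g_{j+1}=y\,e(\tau_j)+O(\sqrt{\xi_j})$ for some real $y$. Both $n_\omega$ and $n_{\tau_{j+1}}$ are positive at $e(\tau_j)$. The last two bounds in (7.4) therefore force $y=O(\sqrt{\xi_j})$. This completes the induction.

The first inequality in (7.2) follows from (7.4) at $j=P-2$ and the identity

$$2(1-\cos\omega)z^0=n_\omega(z)+n_{-\omega}(z)-2\cos\omega\;n_0(z).$$

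For the second, consider a block with base angle $\tau$, and let $k_\bullet$ stand for $k_t$ or $k_s$. The function $k_\bullet(\tau)+k_\bullet'(\tau)\sin(\tau'-\tau)$ is linear in $e(\tau')$, and it differs from $k_\bullet(\tau')$ by at most $Cn_\tau(e(\tau'))$. So each block contributes $O(|z|)$.

Finally, if $\xi=0$, all increments vanish. Each block is then the unit atom at its base angle. ■

The next lemma shows that all these square roots can occur together, in a direction along which $\Lambda$ decreases.

▶ **Lemma 7.2.** Let $\omega$ be small enough. For all small $\lambda\ge0$, there is a ridge pair $H_\lambda$ carried by $I_0$, with misfit $O(\lambda^{Q/2})$, such that $\Lambda(H_\lambda)\le\Lambda(H^\star)-c\lambda$. ◀

*Proof of Lemma 7.2:*

**Step I: realizable increments.** Fix a base angle $\tau$. The map $(m,\tau',m^\dagger)\mapsto me(\tau')+m^\dagger e(\tau^\dagger)$ is a local diffeomorphism at $(1,\tau,0)$. Indeed, $n_\tau$ kills the independent vectors $e(\tau)$ and $e'(\tau)$, but not $e(\tau^\dagger)$.

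For small $z$, the preimage of $e(\tau)+z$ has $m$ close to $1$ and

$$m^\dagger=\frac{n_\tau(z)}{1-\cos(\tau^\dagger-\tau)}+O(|z|^2).$$

Hence there is a constant $C_0$ such that every small $z$ with $n_\tau(z)\ge C_0|z|^2$ is the increment of this two-atom nonnegative measure.

**Step II: the recursion.** Put $\lambda_{P-1}=\lambda$ and $\lambda_j=L\lambda_{j+1}^2$, where $L$ is a large constant. Set $g_0=0$ and $g_1=(\lambda_1,0,0)$. For $1\le j\le P-2$, define $g_{j+1}$ by the three independent equations

$$\begin{aligned}n_{\tau_j}(g_{j+1})&=n_{\tau_j}\big(\tfrac{a+b}2g_j-g_{j-1}\big),\\ n_\omega(g_{j+1})&=n_\omega(ag_j-g_{j-1})-\tfrac{b-a}2\lambda_j,\\ n_{\tau_{j+1}}(g_{j+1})&=\lambda_{j+1}.\end{aligned}$$

Extend $g$ periodically and prescribe the increments (6.3).

In every block of phase $j\le P-2$, the increment satisfies $n_\tau(z)=\frac{b-a}2L\lambda_{j+1}^2$. Since $\lambda_j=o(\lambda_{j+1})$, we also have $|z|\le C_1\lambda_{j+1}$ for small $\lambda$, with $C_1$ independent of $L$. So Step I applies once $L$ is large.

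For the last two phases, note that $g_{P-1}=\lambda d+O(\lambda^2)$, where

$$d=(1,0,0)-\frac{e(0)}{1-\cos\omega},\qquad n_\tau(d)=1-\frac{1-\cos\tau}{1-\cos\omega}.$$

The increments there are $\varsigma\lambda d+O(\lambda^2)$. In the order of the table, $\varsigma=b,-a,a$ at phase $P-1$, and $\varsigma=-1,1,-1$ at phase $P$. Since $n_0(d)>0>n_{2\omega}(d)$, we have $\varsigma n_\tau(d)>0$ in each of these blocks, and Step I applies again.

This defines $H_\lambda$. By Lemma 6.3, its misfit is $O(\lambda_1)=O(\lambda^{Q/2})$.

**Step III: the slope of $\Lambda$.** Suppose first that $k_t<k_s$ are constants. Summing (6.3) and using (6.1) gives

$$\Lambda(H_\lambda)-\Lambda(H^\star)=\alpha(a-2)(k_s-k_t)\,d^0\lambda+O(\lambda^2).$$

Since $d^0<0$, the slope is negative.

Suppose now that $k_t=k_s=k$, and use (6.2). By the same summation, the part $\ell\circ e$ contributes nothing. Only the twelve blocks of phases $P-2,P-1,P$ move to first order, with $\varsigma=\pm1$ at phase $P-2$.

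In such a block, write $d=m_1e(\tau)+m_2e'(\tau)+m_3e(\tau^\dagger)$. The derivative of $\int\tilde k\,d\varrho$ at $\lambda=0$ is

$$\varsigma\big(m_1\tilde k(\tau)+m_2\tilde k'(\tau)+m_3\tilde k(\tau^\dagger)\big).$$

As $\omega\to0$, this basis stays well conditioned, $|\tau|\le2\omega$, and $e(0)=e(\tau)+O(\omega)$. Hence $m_1=O(\omega^{-2})$ and $m_2=O(\omega^{-1})$. By (6.2), the first two terms are $O(\omega)$.

The coefficient $\varsigma m_3=\varsigma n_\tau(d)/(1-\cos(\tau^\dagger-\tau))$ is zero at phase $P-2$ and positive at the last two phases. In the seasonal block of phase $P-1$ it equals $b/(1-\cos\tau^\dagger)$, independently of $\omega$. Since $\tilde k(\tau^\dagger)<0$, the total slope is negative for small $\omega$. ■

## 8 Asymptotic analysis of the example

▶ **Theorem 8.1.** Consider the problem of Section 6, whose unique solution is $H^\star$. Let $H$ be any minimizer in one of the following three situations.

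- **(a)** The product grids have time nodes $h(\mathbb Z+\frac12)$, with $h=1/n$, and arbitrary spatial nodes of mesh $O(h)$. For the trend, keep the time nodes in any bounded interval containing $[0,3P+1]$. Put $\varepsilon=h$.
- **(b)** The time nodes contain the sample times. The spatial nodes of both components have latitudes and longitudes in $h(\mathbb Z+\frac12)$, with $h=\pi/(2n)$, and include all such points. Put $\varepsilon=h^2$.
- **(c)** There is no grid, and $\beta$ is replaced by $(1+\varepsilon)\beta$, with $\varepsilon>0$.

As $\varepsilon\to0$, we have $\mathcal J(H)-\mathcal J(H^\star)=O(\varepsilon)$ and $|\Phi(H-H^\star)|=O(\varepsilon^{1/2})$. In contrast,

$$\|\nu^\star\|-\|\nu\|\ \asymp\ \|\mu\|-\|\mu^\star\|\ \asymp\ \varepsilon^{1/(2^{P-1}-1)}.$$

The largest errors of $F$ and of $G$ at the sample points have this same order. ◀

*Proof of Theorem 8.1:*

**Step I: the price of the grid.** We choose $\Lambda$ as follows:

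- in case (a), $k_\bullet=\frac12\kappa_\bullet\tanh(\kappa_\bullet/2)$;
- in case (b), $k_t=k_s=k$;
- in case (c), $k_t=0$ and $k_s=1$.

We claim that the grids of (a) and (b) have two properties.

(i) At every node, $1-|\eta_\bullet(p,x)|\ge\varepsilon k_\bullet(\hat\tau(p))-C\varepsilon^2$.

(ii) In a block of sign $\sigma$, a unit atom at $\tau\in I_0$ can be replaced by a probability measure on the nodes. This changes its samples by $O(\varepsilon)$, and the mean of $1-\sigma\eta_\bullet$ becomes $\varepsilon k_\bullet(\tau)+O(\varepsilon^2)$.

In case (a), property (i) follows from $|\eta_\bullet|\le U_{\kappa_\bullet}(h/2)=1-hk_\bullet+O(h^2)$. For (ii), take the nearest spatial node, and shift the time by $h/2$ towards a neighbouring block of the same sign. The spatial move lowers $\eta$ by $O(h^2)$, because $\eta$ is smooth near $\gamma(I_0)$ and maximal on it.

In case (b), property (i) is trivial unless $k(\hat\tau(p))>0$ and $1-\eta(p)\le h^2\max k$. In that case, Lemma 6.1(2) shows that $p$ has latitude $O(h)$, and longitude within $O(h^2)$ of that of $\gamma(\hat\tau(p))$. Its latitude is also at least $h/2$ in absolute value, so Lemma 6.1(3) gives (i).

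For (ii) in case (b), use the two nodes of latitude $h/2$ that bracket the longitude of $\gamma(\tau)$, with barycentric weights. The samples change by $O(h^2)$, because $\Psi$ is smooth there and even in the latitude. Lemma 6.1(3) gives the mean.

Now compare $H$ with the rounding of $H_\lambda$ provided by (ii). In case (c), compare it with $H_\lambda$ itself. Taking $\lambda=0$ shows that $\mathcal J(H)-\mathcal J(H^\star)=O(\varepsilon)$, so every term of (3.3) is $O(\varepsilon)$. For general $\lambda$, identity (3.3), together with (i) in the grid cases, gives

$$|\Phi(H-H^\star)|^2+\varepsilon\Lambda(H)\le C\lambda^Q+\varepsilon\Lambda(H^\star)-c\varepsilon\lambda+C\varepsilon^2.$$

Put $\rho=\varepsilon^{1/(Q-1)}$, and take $\lambda=c_0\rho$ with $c_0$ small. Since $\rho^Q=\varepsilon\rho$ and $\varepsilon=o(\rho)$, we obtain

$$|\Phi(H-H^\star)|^2+c\varepsilon\rho\le\varepsilon\big(\Lambda(H^\star)-\Lambda(H)\big).\tag{8.1}$$

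**Step II: projection on the ridge.** Move the mass of $|\mu|$ and of $|\nu|$ from $(p,x)$ to the point $\gamma(\hat\tau(p))$ of the nearest block of the same component. Give it the sign of that block. This produces a ridge pair $\bar H$ with the same two norms and the same value of $\Lambda$.

Let $\Delta=1-\sigma\eta_\bullet(p,x)$. We claim that the move changes the samples of a unit mass by $O(\Delta)$. This is trivial unless $\Delta$ is small. If $\Delta$ is small, then $1-\eta(p)\le\Delta$, and by (3.2) the time $x$ is within $O(\Delta)$ of a block of sign $\sigma$. Lemma 6.1(2) then proves the claim.

The integrals in (3.3) are $O(\varepsilon)$. Hence the samples of each component change by $O(\varepsilon)$.

**Step III: conclusion.** Let $\xi$ and $g$ refer to $\bar H$. Then $\xi=O(\sqrt\varepsilon)$, so Lemma 7.1 applies. With (8.1), it gives

$$\tfrac12\xi^2+c\varepsilon\rho\le C\varepsilon\big(|g_{P-1}|+\xi^{4/Q}\big)\le C\varepsilon\,\xi^{2/Q}.$$

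Comparing the two ends gives $\xi^{2/Q}=O(\rho)$. Hence $g_{P-1}=O(\rho)$, while $\xi$ and the $g_j$ at all other phases are $O(\rho^2)$. The first inequality now gives $|g_{P-1}|\ge c\rho$. By (7.2), $-g^0_{P-1}\asymp\rho$.

Summing the increments (6.3) gives

$$\|\nu\|-\|\nu^\star\|=(b-2)g^0_{P-1}+O(\rho^2),\qquad\|\mu\|-\|\mu^\star\|=-(a-2)g^0_{P-1}+O(\rho^2).$$

Finally, the errors of $G$ and $F$ at the sample points are $Tg_j+O(\rho^2)$ and $-Tg_j+O(\rho^2)$. ■

▶ **Corollary 8.2.** For the kernel $1-\frac14|p-p'|$, any three distinct stations and any $P\ge3$,

$$q^{-36P}\le\theta(P)\le\frac1{2^{P-1}-1}.$$

◀

*Proof of Corollary 8.2:* The left inequality is Theorem 5.1.

For the right one, let $l_i$ be the side of the Euclidean triangle of stations opposite to $p_i$, with $l_3$ the shortest. Take $w=(l_1,l_2,-l_3)/(l_1+l_2-l_3)$ and $\eta=\langle w,\Psi\rangle$. The bound $r_i\le2$ gives $\eta\ge0$. Ptolemy's inequality gives $\eta\le1$, with equality exactly on the arc of the circumcircle that joins $p_1$ to $p_2$ and avoids $p_3$.

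Parametrize this arc by half the central angle, denoted $\tau$ and measured from an interior point. On the arc, $r$ is linear in $(\cos\tau,\sin\tau)$ and spans $w^\perp$. Since $(1,1,1)\notin w^\perp$, Lemma 6.1(1) holds.

When $k_t,k_s$ are constants, $\hat\tau$ and $\chi$ play no role, and any nonzero interior $\tau^\dagger$ will do. Lemmas 6.3, 7.1 and 7.2, and Step I of case (a), then hold with the same proofs. The solution is therefore unique, and (8.1) gives $\Lambda(H^\star)-\Lambda(H)\ge ch^{1/(Q-1)}$. Since $\Lambda$ is a linear combination of the two norms, this bounds the error from below. ■

## 9 Conclusions & Outlook

In the setting of Theorem 5.1, the convergence results of [Gui22] can be upgraded to a global Hölder rate. They cannot be upgraded to a Hölder rate whose exponent is independent of the period. On 38 monthly readings from three stations, the seasonal norm can converge like $h^{1/2047}$ while the cost converges like $O(h)$.

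Case (c) of Theorem 8.1 also bears on Question 8 of [Gui22], about the role of the weights. Even at a unique solution, the Hölder exponent of the decomposition as a function of $\beta$ can be as small as $1/(2^{P-1}-1)$.

These are worst-case asymptotic statements. The example uses specially chosen data and the ratio (6.1), and a grid containing its knots would solve it exactly. Three questions remain open.

1. What is the exact base of the exponential in Corollary 8.2?
2. Can the certificates of smoother spatial Matérn kernels have ridges? Our lower bound needs one.
3. Does Theorem 5.1 hold for higher-order operators in time, with an exponent still independent of the record length?
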